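# Hiding classifiers in the Fisher kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher kernel of Jaakkola and Haussler compares examples through their likelihood gradients and the inverse information matrix of a generative model. In practice the matrix is usually dropped or approximated. We show how costly this can be. We construct mixtures of naive Bayes models, with all $d$ parameters free, whose Fisher kernel on typical examples reveals the answers to satisfiability questions. If one-way functions exist, then for every $\epsilon>0$ there are problems on which a support vector machine with the exact Fisher kernel reaches any fixed positive error from $O(\log d)$ labels, while every polynomial time learner that is given the model stays at chance with $d^{1-\epsilon}$ labels. The exponent is optimal. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the diagonal of the kernel cannot be efficiently approximated within a factor $d^{1-\epsilon}$, even on examples drawn from the model. These constructions use exponentially small probabilities. For worst case examples, and with a pseudo-inverse, approximation is also NP-hard for equally weighted mixtures of nearly uniform Markov chains.

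## 1 Introduction

Jaakkola and Haussler [7] turn a generative model into a kernel with two ingredients: the Fisher scores, which are cheap to compute, and the information matrix, which makes the kernel independent of the parameterization. They argue that the matrix does not matter asymptotically, and they omit it in their protein experiments. Later work has approximated it by a diagonal matrix [11] and has analyzed the classifier for a fixed model and a large sample [15]. One might hope for a better algorithm that keeps the statistical behavior of the exact kernel at a cost comparable to that of the scores. We show that if one-way functions exist, no polynomial time method does so for all mixtures of naive Bayes models. Giving up the exact kernel can increase the number of labels needed exponentially.

The closest computational results concern distances between models. Several distances between hidden Markov models are NP-hard to compute [8], and relative entropy between probabilistic automata is PSPACE-hard [2]. For mixtures of product distributions, total variation distance is #P-hard to compute exactly [4] but has a randomized approximation scheme [1]. These results concern a single sum over all examples. The Fisher kernel involves the inverse of a matrix of such sums, and a hard direction in parameter space may be compensated by the other parameters. We know of no earlier hardness result for the kernel.

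Cryptographic gaps between the sample sizes of efficient and unrestricted learners are due to Decatur, Goldreich and Ron [3]. Servedio [13] obtained a nearly linear gap for a class of decision lists. We borrow from this work the idea of hiding the labels behind a short secret. Its unrestricted learners are tailored to the concept class. Ours is the ordinary Fisher kernel support vector machine, and the main task is to prove that inverting the information matrix exposes the hidden labels.

## 2 The Fisher kernel

Let $P(x|\theta)$ be a smooth, strictly positive model on a finite set, with $d$ parameters. Its score, information matrix and Fisher kernel are

$$U_x=\nabla_\theta\log P(x|\theta),\qquad I=E\{U_XU_X^T\},\qquad K(x,x')=U_x^TI^{-1}U_{x'}.$$

When $I$ is singular, which happens only in Section 5, we use its pseudo-inverse. This is equivalent to holding redundant parameters fixed. Algorithms receive $\theta$ as a list of rational numbers in binary.

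Let $V$ be the space of functions of $x$ spanned by the constant $1$ and the coordinates of $U_x$, with norm $\|g\|^2=E\{g(X)^2\}$. The scores have mean zero and covariance $I$, so $1+K$ is the reproducing kernel of $V$ (see [10]). In particular,

$$1+K(x,x)=\max\{g(x)^2:\ g\in V,\ \|g\|\le1\}.\tag{1}$$

Given examples $X_i$ with labels $S_i=\pm1$, the support vector machine (SVM) with kernel $1+K$ finds the $\hat g\in V$ of least norm with $S_i\hat g(X_i)\ge1$ for all $i$, and predicts with its sign. We will use the standard leave-one-out bound [16]: on a separable sample, the number of leave-one-out errors is at most

$$\|\hat g\|^2\,\max_i\,(1+K(X_i,X_i)).\tag{2}$$

Replacing $I$ by the identity leaves $V$ unchanged and alters only its norm.

### 2.1 Mixture models

A *naive Bayes mixture* is a mixture of $c$ product distributions on $\{0,1\}^n$. We always treat all mixing weights and all coordinate probabilities as free, so $d=c(n+1)-1$.

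Any positive functions $f_1,\dots,f_c$ that factor over the coordinates specify such a mixture by $P=f/Z$, where $f=\sum_zf_z$ and $Z=\sum_xf(x)$. Together with $1$, the scores of the weights span the posteriors $f_z/f$. The score of the probability $\theta_{zi}$ is a multiple of $(x_i-\theta_{zi})f_z/f$. Therefore

$$V=\Big\{\frac Af:\ A=\sum_zf_ze_z,\ \text{each }e_z\text{ affine in }x\Big\},\qquad \Big\|\frac Af\Big\|^2=\frac1Z\sum_x\frac{A(x)^2}{f(x)}.\tag{3}$$

Taking all $e_z$ equal shows that $V$ contains the affine functions. The same description holds for mixtures of binary Markov chains with position dependent transitions, with $e_z$ ranging over the span of $1$, $x_i$ and $x_ix_{i+1}$.

## 3 Generative models from Boolean formulas

By (3), an example where $f$ is unusually small acts almost as a constraint $A(x)=0$ on functions of moderate norm. The example need never occur in a sample. We will place such examples at the satisfying assignments of a formula and arrange for their constraints to propagate to the typical examples.

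Let $\Phi_0(u,w)$ and $\Phi_1(u,w)$ be formulas in conjunctive normal form, where $u\in\{0,1\}^q$ and $w$ is a witness string. We assume that no clause repeats a variable. Let $r$ be the number of variables plus the total length of the formulas, and put

$$D_i=\{u:\ \Phi_i(u,w)\text{ holds for some }w\},\qquad i=0,1.$$

We first merge the formulas. Let $y=(m,m',w)$, where $m,m'\in\{0,1\}^3$, and let $N$ be the length of $y$. Write $[m,w]$ for $(m,m,w)$, and $|\cdot|$ for the number of ones in a string. Let $\Psi(u,y)$ consist of:

- the clauses expressing $m=m'$, and the clause $\neg m_1\vee\neg m_3$;
- the clauses $m_1\vee m_2\vee m_3\vee\neg w_i$;
- the clauses of $\Phi_0$, each extended by $\neg m_2\vee\neg m_3$;
- the clauses of $\Phi_1$, each extended by $\neg m_1\vee\neg m_2$.

For each $u$, the solutions of $\Psi$ are $y=0$ and the following *rare solutions*:

$$[100,w],\ [010,w],\ [001,w]\ \text{ for all }w;\qquad[011,w]\ \text{ if }\Phi_0(u,w);\qquad[110,w]\ \text{ if }\Phi_1(u,w).\tag{4}$$

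Because $m$ is duplicated, every rare solution has $|y|\ge2$.

Let $\Psi$ have $M$ clauses, and let $t_j(u,y)$ count the true literals in clause $j$. The model has $c=2^q+M+2$ components. An example is a string $x=(u,y,o,v)$ of length $n=q+N+2+L$. Here $o$ has two bits, and $v$ consists of $\lceil\log_2c\rceil$ blocks $v^{(i)}$ of three bits, $L$ bits in all.

For a power of two $\mu\ge2$, set

$$\tau=\mu^{-2N-1},\quad\nu=\mu\tau^{-L},\quad\lambda=\mu\nu^2,\quad\rho=\lambda^{2n+2},\quad\kappa=\rho^{-2N}.$$

Number the components from $0$ to $c-1$. Component $z$, with binary digits $z_i$, has the *tag* $B_z(v)=\prod_i(1+z_i)^{|v^{(i)}|}$. We define $f_z$ as $\tau^{|v|}B_z(v)$ times the appropriate one of the following expressions:

$$
\begin{array}{ll}
\text{one base:}&\rho^{-2|y|}\,\tau^{|o|},\\[2pt]
\text{a guard for each clause }j:&\rho^{-2|y|}\,\lambda^{1-2t_j(u,y)}\,\nu^{|o|},\\[2pt]
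\text{a probe for each }s\in\{0,1\}^q:&\kappa\,(\mu/\rho)^{|y|}\,h_s(u)\,\tau^{|o|},\\[2pt]
\text{one link:}&\kappa\,(\mu/\rho)^{|y|}\,(1+m_1)\,\tau^{|o|}.
\end{array}\tag{5}
$$

Here $h_s(u)=4^{-q}\,3^{\#\{i:\,u_i=s_i\}}$. Each $f_z$ is positive and factors over the coordinates.

The base puts almost all the probability on the *typical set* $T$ of examples $x_u=(u,0,0,0)$. The probes supply an arbitrary function of $u$ on $T$. The guards make this function cheap to extend wherever a clause is violated, so that only the rare solutions constrain it. The link allows the constraints for $u\in D_1$ to share one free value. The bits $o$ and $v$ control cancellation between components.

To describe the resulting kernel, give functions on $\{0,1\}^q$ the norm $\|\varphi\|_0^2=2^{-q}\sum_u\varphi(u)^2$. Let $K_H$ be the reproducing kernel, for this norm, of the space

$$H=\{\text{affine functions of }u\}+\{\text{functions constant on }D_0\text{ and constant on }D_1\}.$$

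**Theorem 1** *There is a polynomial $p$ such that, for every integer $b\ge1$, the naive Bayes mixture (5) with $\mu=2^{p(r)+b}$ has the following properties:*

*a) it can be constructed in time $2^q\,\mathrm{poly}(r,b)$, it has $2^q\le d\le2^q\,\mathrm{poly}(r)$ parameters, and its information matrix is positive definite;*

*b) it is within $2^{-b}$ in total variation of the uniform distribution on $T$;*

*c) if $D_0$ and $D_1$ are disjoint, then for all $u,u'$,*

$$\big|1+K(x_u,x_{u'})-K_H(u,u')\big|\le2^{-b}.$$

The proof is in Appendix A. The construction never solves the formulas, and the distribution barely depends on them. Nevertheless the kernel on typical examples depends on which strings have witnesses.

## 4 Consequences for classification

### 4.1 Evaluating the kernel

**Corollary 2** *Fix $0<\epsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm does the following for every naive Bayes mixture with positive definite information: given the model and an example $X$ drawn from it, return a number between $K(X,X)$ and $d^{1-\epsilon}K(X,X)$, with probability at least $2/3$ over $X$ and its own coins.*

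*Proof.* Given a formula $\Phi(w)$, apply Theorem 1 with $\Phi_0=\Phi$, an unsatisfiable $\Phi_1$, and $b=10$. If $\Phi$ is satisfiable, $H$ consists of the affine functions. Otherwise it consists of all functions. Up to an error $2^{-b}$,

$$K(x_u,x_{u'})=\begin{cases}\sum_i(2u_i-1)(2u'_i-1)&\text{if }\Phi\text{ is satisfiable},\\ 2^q\,\mathbf 1\{u=u'\}-1&\text{otherwise.}\end{cases}$$

Take $q=\lceil a\log_2|\Phi|\rceil$, where $|\Phi|$ is the length of the formula and $a=a(\epsilon)$ is a large constant. The construction takes polynomial time, and $d^{1-\epsilon}(q+1)<2^q-2$ for large formulas. The estimate therefore decides satisfiability with probability at least $2/3-2^{-10}$. ∎

The first of these two kernels is the Fisher kernel of the uniform product model, the binary version of the model used for splice sites in [7]. The second places all distinct typical examples at the same distance from one another.

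### 4.2 The number of labels

Corollary 2 leaves open the possibility that some other efficiently computable kernel classifies equally well. We now rule this out, along with all other polynomial time learners.

We use two standard consequences of the existence of one-way functions [5, 6, 9].

- There is a polynomial time family of functions $F_\xi:\{0,1\}^k\to\{0,1\}$ such that, for a random key $\xi\in\{0,1\}^k$, no polynomial time algorithm with oracle access distinguishes $F_\xi$ from a random function with more than negligible advantage.
- There is a polynomial time randomized *commitment* to $\xi$, which uses a public random string. Except with probability $2^{-k}$ over that string, no value is a commitment to two different keys. Commitments to $\xi$ and to $0^k$ are indistinguishable in polynomial time, even when $\xi$ is known.

**Theorem 3** *Assume that one-way functions exist, and fix $0<\epsilon<1$. There is a randomized procedure, running in time polynomial in $k$, that produces a labeling $S(x)=\pm1$ and a naive Bayes mixture with positive definite information and $d=k^{\Theta(1)}$ parameters. When training and test examples are drawn independently from this model, the following hold as $k\to\infty$:*

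*a) with probability $1-o(1)$ over the procedure, the SVM with kernel $1+K$ and $\ell$ labeled examples has expected test error at most*

$$\frac{20(1+\log_2d)}{\ell+1}+(\ell+1)2^{-k};$$

*b) every randomized polynomial time learner that is given the model, at most $d^{1-\epsilon}$ labeled examples and the test example errs with probability at least $1/2-o(1)$, over the procedure, the examples and its own coins.*

*Proof.* Let $q=\lceil a\log_2k\rceil$ for a constant $a$, and pad each $u\in\{0,1\}^q$ to $k$ bits. Draw a key $\xi$ and a commitment to it. Label $x=(u,y,o,v)$ by $S(u)=2F_\xi(u)-1$.

Let $\Phi_i(u,w)$ say that $w$ contains a key $\xi'$ and coins that produce the given commitment, and that $F_{\xi'}(u)=i$. Including the gate values of the verifying circuits in $w$ gives formulas in conjunctive normal form of size $\mathrm{poly}(k)$. They depend only on the commitment and the public string.

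Apply Theorem 1 with $b=k$. For large $k$ we have $2^q\le d\le2^qk^C$, where $C$ does not depend on $a$. Choose $a$ so large that $d^{1-\epsilon}\le2^q/k$.

For a), we may assume that the commitment determines the key. Then $D_0$ and $D_1$ are the two label classes, and $H$ is spanned by $1,u_1,\dots,u_q$ and $S$. Write $S=S^\parallel+S^\perp$, where $S^\parallel$ is the projection onto the affine functions.

For a truly random labeling, $E\|S^\parallel\|_0^2=(q+1)2^{-q}$. This norm can be computed in polynomial time from the $2^q$ labels. Markov's inequality and pseudorandomness therefore give $\|S^\perp\|_0^2\ge1/2$ with probability $1-o(1)$. By Cauchy–Schwarz, $|S^\parallel(u)|\le\sqrt{q+1}$, and so

$$K_H(u,u)=q+1+\frac{S^\perp(u)^2}{\|S^\perp\|_0^2}\le9(q+1).$$

Hence $1+K(x,x)\le10(q+1)$ on $T$.

Now let $g=2^{-q}\sum_uS(u)(1+K(\cdot,x_u))$. Since $S\in H$, Theorem 1c) gives $|g(x_u)-S(u)|\le2^{-k}$ and $\|g\|^2\le1+2^{-k}$. A multiple of $g$ with squared norm at most $2$ thus has margin at least $1$ on all of $T$. By (2), any $\ell+1$ examples in $T$ have at most $20(q+1)$ leave-one-out errors.

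The expected test error with $\ell$ examples equals the expected fraction of leave-one-out errors among $\ell+1$ examples. These all lie in $T$ except with probability $(\ell+1)2^{-k}$. This proves a), however the SVM treats nonseparable samples.

For b), give the learner $\lfloor2^q/k\rfloor$ examples. The whole experiment can be simulated in polynomial time, with negligible error, from the commitment, the public string and an oracle for $F_\xi$. First replace the commitment by a commitment to $0^k$. Then replace $F_\xi$ by a random function. Each replacement changes the error probability negligibly.

In the final experiment the labels are independent fair signs, independent of the model. By Theorem 1b), the test string $u$ occurs in the training set with probability at most $1/k+2^{-k}$. Otherwise the learner errs with probability $1/2$. ∎

The exponent in b) cannot be raised above one. Whenever the labels are linearly separable in the scores, linear programming finds a separator of the training set. Such separators have VC dimension at most $d+1$, so $O(d)$ labels suffice for any fixed positive error [16]. This applies to our problems, which are separable on $T$. The SVM that omits the information matrix is therefore within a factor $O(d^\epsilon)$ of the best polynomial time learner on these problems, and yet needs exponentially more labels than the exact kernel.

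## 5 Models close to the uniform model

The model (5) has exponentially small weights and coordinate probabilities. If the kernel must be evaluated on arbitrary examples, hardness does not depend on such parameters.

**Theorem 4** *Fix $0<\epsilon\le1/2$. Consider mixtures of position dependent Markov chains on $\{\pm1\}^n$, with all parameters free, at a point where the mixing weights are equal and all initial and transition probabilities are within $n^{-1+\epsilon}$ of $1/2$. Define $K$ with the pseudo-inverse of $I$. Given such a model and an example $x$, it is NP-hard to find a number between $K(x,x)$ and $2^{n^{\epsilon/2}}K(x,x)$.*

The proof is in Appendix B. The exponent $-1$ is sharp. If the probabilities are within $O(n^{-1}\log n)$ of $1/2$, then $2^nP(x)$ lies between $n^{-O(1)}$ and $n^{O(1)}$ for every $x$. As a quadratic form, $I$ is then within a polynomial factor of $2^n\sum_x\nabla P(x)\nabla P(x)^T$. Dynamic programming over pairs of components computes this matrix exactly, which gives $K(x,x)$ within a polynomial factor.

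## 6 Discussion

The asymptotic argument of [7] concerns a fixed model and an unlimited number of labels, and our results do not contradict it. They show that, if one-way functions exist, the information matrix can remain decisive for sample sizes up to $d^{1-\epsilon}$. Theorem 3b) covers the identity matrix, diagonal approximations, estimates from polynomially many unlabeled examples, and any other substitute computed in polynomial time.

These are worst case results. In Theorem 3 the model describes the examples exactly, but it does not model their labels. Some restriction of this kind is necessary, since a correct and tractable joint model classifies optimally without any training labels.

Hardness also requires examples with very large $K(x,x)$. By the matrix Chernoff bound [14], $O(\max_xK(x,x)\log d)$ samples from the model estimate $I$ within a constant factor as a quadratic form, with probability at least $2/3$. We have not settled whether the gap in Theorem 3 can occur with parameters bounded away from zero, or in the profile hidden Markov models used for proteins.

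## A Derivation of the kernel on the typical set

We prove Theorem 1. Let $R$ restrict functions in $V$ to $T$, so that $(Rg)(u)=g(x_u)$. The plan is to show that $R$ maps the unit ball of $V$ almost exactly onto the unit ball of $H$.

We write $X\lesssim Y$, or $X=O^*(Y)$, when $|X|\le2^{\mathrm{poly}(r)}Y$ for a fixed polynomial that does not depend on $\mu$. Since $n\le\mathrm{poly}(r)$, this notation absorbs sums over components or over examples. A function written with arguments $(u,y)$ is evaluated at $o=0$ and $v=0$.

### A.1 The distribution and the tags

Every clause is satisfied at $y=0$, so a guard is at most $\nu^2/\lambda=1/\mu$ there. At $y\ne0$ it is at most $\lambda\nu^2/\rho^2\le1/\mu$. The probes and the link are at most $2\kappa\le2\rho^{-2|y|}$. The base equals $1$ on $T$ and is at most $2\tau$ elsewhere. Hence

$$f=\mathbf 1_T+O^*(1/\mu),\qquad2^q\le Z=2^q+O^*(1/\mu),\qquad P=2^{-q}\mathbf 1_T+O^*(1/\mu).\tag{6}$$

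This gives b) when $p$ is large enough. We also read off from (5) that

$$
\begin{array}{ll}
f(u,y)\lesssim\lambda\rho^{-2|y|}&\text{always},\\[2pt]
f(u,y)\lesssim\rho^{-2|y|}&\text{if }\Psi(u,y)\text{ holds},\\[2pt]
f(u,y)\ge\lambda\rho^{-2|y|}&\text{if }\Psi(u,y)\text{ fails}.
\end{array}\tag{7}
$$

Next consider a single block $v\in\{0,1\}^3$. We claim that the eight functions $1,\ v_i,\ 2^{|v|},\ 2^{|v|}v_i$ form a basis. Suppose that

$$a_0+\sum_ia_iv_i+2^{|v|}\Big(a'_0+\sum_ia'_iv_i\Big)=0\qquad\text{for all }v.$$

Comparing two strings of weight one, and then their complements, gives $a_i-a_j+t(a'_i-a'_j)=0$ for $t=2$ and $t=4$. Thus $a_1=a_2=a_3$ and $a'_1=a'_2=a'_3$. The equation becomes $a_0+a_1s+2^s(a'_0+a'_1s)=0$ for $s=0,1,2,3$. Second differences give $a'_0+(s+4)a'_1=0$ for $s=0,1$, so all coefficients vanish.

Products of these functions over the blocks form a basis for the functions of the whole string $v$. This basis contains all the $B_z$ and $v_iB_z$ as distinct members, and its dual basis has entries of size at most $2^{O(L)}$.

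Fix $(u,y,o)$ and expand $\tau^{-|v|}A$ in this basis, where $A=\sum_zf_ze_z$. The coefficient of $B_z$ is $(f_ze_z)(u,y,o,0)$. The coefficient of $v_iB_z$ is $f_z(u,y,o,0)$ times the coefficient of $v_i$ in $e_z$. It follows that $A=0$ only if every $e_z=0$. So $\dim V=c(n+1)=d+1$, and $I$ is positive definite.

The factors in (5) and the total masses of the components are dyadic rationals with $\mathrm{poly}(r,b)$ bits. Normalizing them gives the parameters in the stated time, which completes a).

The expansion has a second consequence. Let $g=A/f$ have $\|g\|\le1$. By (3), $A\lesssim\sqrt f$ at every example. Setting $v=0$ can only increase $f$, because $2\tau\le1$. Therefore each component separately satisfies

$$(f_ze_z)(u,y,o,0)\lesssim\tau^{-L}\sqrt{f(u,y,o,0)}.\tag{8}$$

### A.2 Functions of small norm are close to $H$

Fix $g=A/f\in V$ with $\|g\|\le1$.

*The guards contribute little on $T$.* Let $z$ be a guard. Apply (8) at $y=0$ and $o\ne0$, using $f\lesssim1$ and dividing by $\nu^{|o|}$. This gives

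$$f_z(x_u)\,e_z(u,0,o,0)\lesssim\tau^{-L}/\nu=1/\mu.$$

An affine function of $o$ satisfies $e(00)=e(10)+e(01)-e(11)$. Hence

$$(f_ze_z)(x_u)\lesssim1/\mu.\tag{9}$$

*The base and the guards contribute little at rare solutions.* Let $z$ be the base or a guard, so that $f_z(u,y)\ge\lambda^{-2n}\rho^{-2|y|}$. For $|y|\le1$, (7) and (8) give

$$e_z(u,y)\lesssim\tau^{-L}\lambda^{2n+1/2}\rho^{|y|}\le\rho^2,$$

where we used $\tau^{-L}\le\lambda$. Since $e_z$ is affine, $e_z(u,y)\lesssim\rho^2$ for every $y$. At a rare solution we have $f_z(u,y)\le\rho^{-2|y|}$ and $|y|\ge2$, so

$$(f_ze_z)(u,y)\lesssim\rho^{2-2|y|}\le\rho^{-|y|}.\tag{10}$$

*The remaining components are constrained.* At $o=0$ and $v=0$, the probes and the link contribute $(\mu/\rho)^{|y|}\alpha(u,y)$ to $A$, where

$$\alpha(u,y)=\kappa\sum_sh_s(u)e_s(u,y)+\kappa(1+m_1)\,e_{\rm link}(u,y).\tag{11}$$

At a rare solution, (7) gives $A\lesssim\sqrt f\lesssim\rho^{-|y|}$. Subtracting the terms (10), we obtain

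$$\alpha(u,y)\lesssim1/\mu\qquad\text{at every rare solution.}\tag{12}$$

For fixed $u$, the function $\alpha$ is affine in $y$ apart from the term $\kappa m_1e_{\rm link}$. This gives two identities:

$$
\begin{aligned}
\alpha(u,0)&=\alpha(u,[010,0])+\alpha(u,[001,w])-\alpha(u,[011,w]),\\
\alpha(u,0)&=\alpha(u,[010,0])+\alpha(u,[100,w])-\alpha(u,[110,w])+\gamma.
\end{aligned}
$$

Here

$$\gamma=\kappa\big(e_{\rm link}(u,[110,w])-e_{\rm link}(u,[100,w])\big).$$

Since $e_{\rm link}$ is affine in $(u,y)$ jointly, $\gamma$ depends on neither $u$ nor $w$.

If $u\in D_0$, use the first identity with a witness $w$ for $\Phi_0$. By (4), all three points on its right are rare solutions, so (12) gives $\alpha(u,0)=O^*(1/\mu)$. If $u\in D_1$, the second identity likewise gives $\alpha(u,0)=\gamma+O^*(1/\mu)$. As the two sets are disjoint, $\alpha(\cdot,0)$ is within $O^*(1/\mu)$ of $H$.

On $T$ we have $g\lesssim1$, so (6) and (9) give

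$$g(x_u)=e_{\rm base}(x_u)+\alpha(u,0)+O^*(1/\mu).$$

The first term is affine in $u$. Also $\|Rg\|_0\le1+O^*(1/\mu)$ by (6). Thus $Rg$ is within $O^*(1/\mu)$ of the unit ball of $H$.

### A.3 Functions in $H$ have extensions of small norm

Let $\varphi\in H$ with $\|\varphi\|_0\le1$. We first write $\varphi=a+\psi$, where $a$ is affine, $\psi=0$ on $D_0$, $\psi$ equals a constant $\gamma$ on $D_1$, and $a,\psi,\gamma\lesssim1$.

To do so, consider the equations $a(u)-a(u')=\varphi(u)-\varphi(u')$ for pairs $u,u'$ in the same set $D_i$. They are consistent because $\varphi\in H$. They have $q$ unknowns and coefficients in $\{0,\pm1\}$, so Cramer's rule gives a solution of size $O^*(1)$. We then adjust the constant term of $a$ to make $\psi$ vanish on $D_0$. If $D_1$ is empty, take $\gamma=0$.

The matrix $(h_s(u))$ is a tensor power of a fixed invertible $2\times2$ matrix. Hence $\psi=\sum_sc_sh_s$ with $c_s\lesssim1$. Also $\sum_sh_s=1$. Choose

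$$\kappa e_s=c_s(1-|m|)-\gamma m_2,\qquad\kappa e_{\rm link}=\gamma m_2,$$

and let all other $e_z$ be zero. Then (11) becomes

$$\alpha(u,y)=\psi(u)(1-|m|)+\gamma m_1m_2.$$

This equals $\psi(u)$ at $y=0$ and vanishes at every rare solution in (4). We bound $A^2/f$ outside $T$ in three cases.

- If $(o,v)=0$ and $\Psi(u,y)$ holds, then $A=0$.
- If $(o,v)=0$ and $\Psi(u,y)$ fails, then (7) gives $A^2/f\lesssim\mu^{2N}/\lambda\le1/\mu$.
- If $(o,v)\ne0$, then $A\lesssim(\mu/\rho)^{|y|}\tau^{|o|+|v|}$, while the base gives $f\ge\rho^{-2|y|}\tau^{|o|+|v|}$. So $A^2/f\lesssim\mu^{2N}\tau=1/\mu$.

By (3) and (6), the function $g=a+A/f\in V$ satisfies

$$Rg=\varphi+O^*(1/\mu),\qquad\|g\|^2\le1+O^*(1/\mu).$$

After rescaling $g$, we see that $\varphi$ is within $O^*(1/\mu)$ of the image of the unit ball of $V$.

### A.4 From unit balls to kernels

For $\|\varphi\|_0\le1$, the reproducing property gives

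$$
\begin{aligned}
4^{-q}\sum_{u,u'}\varphi(u)\varphi(u')\,(1+K(x_u,x_{u'}))&=\max_{g\in V,\ \|g\|\le1}\langle\varphi,Rg\rangle_0^2,\\
4^{-q}\sum_{u,u'}\varphi(u)\varphi(u')\,K_H(u,u')&=\max_{h\in H,\ \|h\|_0\le1}\langle\varphi,h\rangle_0^2.
\end{aligned}
$$

By A.2 and A.3, the right sides differ by $O^*(1/\mu)$. Polarization gives the same bound for each entry of the difference of the kernels. Taking $p$ large enough to absorb the hidden factors proves c). ∎

## B Nearly uniform Markov chains

We prove Theorem 4. Apart from that of Section 2, the notation is local to this appendix.

### B.1 The model

Given $M$ distinct triples of Boolean variables, it is NP-hard to decide whether some assignment makes exactly one variable true in every triple [12]. Write the variables as signs $y_3,\dots,y_N$, each occurring in some triple, and add two more signs $y_1,y_2$. We may assume that $N$ is large. If triple $j$ is $\{a,b,e\}$, put

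$$Q_j(y)=y_a+y_b+y_e-y_1-2y_2.$$

Call $y\in\{\pm1\}^N$ a solution if all $Q_j(y)$ vanish. The solutions with $y_1=y_2$ are exactly $\pm\mathbf 1$. Other solutions exist if and only if the instance is satisfiable, and they come in pairs $\pm y$. A nonsolution has $|Q_j(y)|\ge2$ for some $j$.

Let $J=N^{\lceil5/\epsilon\rceil}$ and $n=N(J+1)$. Divide $x\in\{\pm1\}^n$ into $N$ blocks, each consisting of $J$ *copies* followed by one *spacer*. Let $Y_i$ be the sum of the copies in block $i$. Let $s(x)<n$ be the number of unequal adjacent pairs of copies plus the number of spacers equal to $-1$. The strings with $s(x)=0$ are the encodings $x(y)$ in which every copy in block $i$ equals $y_i$ and every spacer is $+1$.

Put $\beta=1+\lceil n^{\epsilon/2}\rceil/J$ and $B=\beta^J\ge2^{n^{\epsilon/2}}$. Use the following $c=2M+n$ functions $f_z$:

$$\beta^{\sum_iY_i\pm2NQ_j(Y)}\quad(1\le j\le M),\qquad\beta^{\sum_iY_i}\,(1+t/n^4)^{s(x)}\quad(1\le t\le n).$$

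Each is a product of factors on adjacent symbols, so it becomes a Markov chain when divided by its sum $Z_z$. Let $P=c^{-1}\sum_zf_z/Z_z$.

Set $\eta=(4N+1)\ln\beta$. Since $N^2\le n^{2\epsilon/5}$, we have $\eta=O(n^{0.9\epsilon-1})$. Flipping one symbol changes $\ln f_z$ by at most $2\eta+2n^{-3}$. Thus all initial and transition probabilities are within $n^{\epsilon-1}$ of $1/2$. Moreover,

$$2^n\le Z_z\le2^ne^{n\eta^2/2}(1+n^{-3})^n\le2^{n+1}.$$

The example to be evaluated is $x_0=x(-\mathbf 1)$.

### B.2 The two cases

Suppose that the instance is satisfiable, and let $y\ne\pm\mathbf 1$ be a solution. At the encoding of any solution $y'$, every $f_z$ equals $B^{\sum_iy'_i}$. The component posteriors are therefore the same at all encoded solutions. The spacers ensure that each $x_i$ and each $x_ix_{i+1}$ is affine in $y'$ on encodings. By Section 2.1, every $g\in V$ thus satisfies

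$$g(x_0)=g(x(y))+g(x(-y))-g(x(\mathbf 1)).$$

The three examples on the right are distinct, and each has probability at least $B^2P(x_0)$. Cauchy–Schwarz and (1) give

$$K(x_0,x_0)\le\frac3{B^2P(x_0)}.\tag{13}$$

Suppose instead that the instance is unsatisfiable. By the Vandermonde determinant, the functions $s\mapsto(1+t/n^4)^s$ span all functions on $\{0,\dots,n-1\}$. Hence $g=A/P$ belongs to $V$, where

$$A(x)=\mathbf 1\{s(x)=0\}\,\beta^{\sum_iY_i}\,\frac{1-x_1}2.$$

We have $A(x_0)=B^{-N}$ and $P(x_0)\le2^{-n}B^{-N}$, so $A(x_0)^2/P(x_0)\ge2^nB^{-N}$.

Every other point in the support of $A$ encodes a nonsolution $y$. Some $f_z$ is at least $B^{\sum_iy_i+4N}$ there, so $A^2/P\le c\,2^{n+1}B^{-3N}$. There are fewer than $2^N$ such points, and $c\,2^{N+1}\le B^{2N}$ for large $N$. It follows that $\|g\|^2\le2P(x_0)g(x_0)^2$. By (1),

$$K(x_0,x_0)\ge\frac1{2P(x_0)}-1\ge\frac1{4P(x_0)}.\tag{14}$$

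The model and $P(x_0)$ can be computed exactly in polynomial time. The bounds (13) and (14) differ by the factor $B^2/12>2^{n^{\epsilon/2}}$, so an estimate of the stated accuracy decides the instance. ∎
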